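# On the multifractality of the Chow–Robbins value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pointwise regularity of
$$V(t,x)=\sup_\tau E\Big[\frac{x+X_\tau}{t+\tau}\Big]$$
and of its stopping boundary $b$, where $X$ is a centred random walk whose steps take finitely many values. For every such walk with lattice steps, the fair coin included, the Hölder exponent of $V$ equals $7/2+\theta\approx3.73$ at almost every point of the continuation set. Here $\theta$ is the persistence exponent of Brownian motion below Shepp's boundary. For $1\le h\le 7/2+\theta$, the points with exponent $h$ form a set of Hausdorff dimension $1+(h-1)/(5/2+\theta)$. For almost every step distribution with $m$ atoms we prove the corresponding result for both $V$ and $b$, with typical exponent $2+(3+2\theta)/m$. For the boundary of the fair coin game we obtain bounds only.

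## 1 Motivation

Let $X_n=\xi_1+\dots+\xi_n$ be a centred random walk, $g(t,x)=x/t$, and
$$V(t,x)=\sup_\tau E\,g(t+\tau,x+X_\tau),\qquad t>0,\ x\in\mathbb R,\tag{1}$$
where $\tau$ runs over a.s. finite stopping times. For fair $\pm1$ steps this is the game of Chow and Robbins [CR65]. The continuation set has the form $C=\{x<b(t)\}$, see [Dvo67]. If $X$ is replaced by Brownian motion, the value function is real analytic on the continuation set and the boundary is $\alpha\sqrt t$ [She69, Wal69], where $\alpha\approx0.8399$ solves
$$\alpha=(1-\alpha^2)\int_0^\infty e^{a\alpha-a^2/2}\,da .$$

Christensen and Fischer [CF20] showed that in the Chow–Robbins game every $V(t,\cdot)$ has a dense set of kinks below $b(t)$. They conjectured that $b$ has dense kinks too, and suggested that such behaviour is typical in discrete time. Fischer [Fis] showed that $C$ is not convex. Other recent work concerns the computation of $b$ and its expansion for large $t$ [CF22, Elt25, Vec26]. The known kinks lie on countably many curves, and these results leave open how smooth $V$ and $b$ are at all other points.

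We study this question for steps with finitely many values. The *Hölder exponent* $h_f(z_0)$ of a function $f$ is the supremum of all $h$ such that $f(z)=Q(z)+O(|z-z_0|^h)$ for some polynomial $Q$. Let $\theta\approx0.231$ be the unique solution in $(0,\frac12)$ of
$$\int_0^\infty\big(1-e^{a\alpha-a^2/2}\big)\,a^{-1-2\theta}\,da=0.\tag{2}$$
Let $m$ be the rank of the subgroup of $\mathbb R^2$ generated by the possible values of $(1,\xi)$. Lattice steps have $m=2$, and almost every distribution with $m$ atoms has rank $m$. Put
$$\gamma=1+\frac{3+2\theta}{m},\qquad H=1+\gamma.\tag{3}$$

Theorem 1 shows that for all lattice distributions, and for almost all distributions of higher rank, $h_V=H$ almost everywhere in $C$ and
$$\dim\{z\in C: h_V(z)=h\}=1+\frac{h-1}{\gamma},\qquad 1\le h\le H.$$
For almost all distributions of each rank, $h_b=H$ almost everywhere and $\dim\{h_b=h\}=(h-1)/\gamma$ in the same range. The lower bound on the typical exponent and the upper bounds on the dimensions hold for every finitely supported distribution. In particular, the Chow–Robbins value function has a Taylor expansion of third order at almost every point of $C$, and one of fourth order at almost no point.

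The exponent arises as follows. Each position that the walk can reach at time $n$ creates a kink. Its size is the defect of smooth fit, $n^{-3/2}$, times the probability $n^{-\theta-m/2}$ of getting there unstopped. Up to time $n$ there are about $n^{m/2}$ such kinks per unit length. If they are well spread, a typical point lies at distance $\rho=n^{-m/2}$ from a kink of size $\rho^\gamma$.

Passing from jumps to a spectrum in this way follows Jaffard's analysis of Lévy processes [Jaf99], where the jumps form a Poisson process. Here they are placed by the unknown function $b$, at a resolution much finer than the $O(n^{-1/2})$ remainder of [Vec26]. We control them by estimating derivatives of $b$. Section 2 contains the proofs and Section 3 gives examples.

## 2 Results

Throughout, $\xi$ is centred with $|\xi|\le L$ and variance $\sigma^2>0$. The letters $c,K$ denote positive constants that may change from line to line, and $\lesssim$, $\asymp$ denote inequalities up to such constants. We write $Y_n=x+X_n$ and $\mathcal Pf(t,x)=Ef(t+1,x+\xi)$. For a stopping time $T\ge1$ let
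$$V_T(t,x)=Eg(t+T,Y_T),\qquad \Delta_T(t)=E\Big[\frac1t-\frac1{t+T}\Big],\qquad b_T(t)=\frac{1}{\Delta_T(t)}E\frac{X_T}{t+T}.$$
Then
$$V_T(t,x)-g(t,x)=\Delta_T(t)\,(b_T(t)-x).\tag{4}$$
Since $|X_T|\le LT$ and $\frac1{t(t+1)}\le\Delta_T\le\frac1t$, the functions $V_T$ and $b_T$ are real analytic, and locally Lipschitz uniformly in $T$.

We will compare with Shepp's function and its derivatives,
$$W(t,x)=(1-\alpha^2)\int_0^\infty e^{ax-a^2t/2}\,da,\qquad W_j=\partial_x^jW .$$
They are positive and increasing in $x$, solve $\partial_tW_j+\frac12W_{j+2}=0$, and satisfy $W_j(t,x)=t^{-(j+1)/2}W_j(1,x/\sqrt t)$. Integration by parts gives the values $\alpha,\,1,\,2\alpha,\,2+2\alpha^2$ for $W_0,\dots,W_3$ at $(1,\alpha)$. Hence $W\ge g$, with tangency along $x=\alpha\sqrt t$. For $t\ge1$ and bounded $U=x-\alpha\sqrt t$,
$$W=g+O(t^{-3/2}),\qquad \frac1t=W_1-\frac{2\alpha U}{t^{3/2}}+O(t^{-2}),\qquad \frac x{t^2}=\frac{W_2}2-\frac{\alpha^2U}{t^2}+O(t^{-5/2}).\tag{5}$$

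The main theorem needs six lemmas. The first three concern the boundary.

**Lemma 1.** *We have $C=\{x<b(t)\}$ with $b=\sup_Tb_T$ and $0<b(t)\le\alpha L\sqrt t$. The function $b$ is locally Lipschitz, and $b'(t)\ge b(t)/(t(t+1))$ a.e. The supremum $\mathcal PV=\sup_TV_T$ is attained by*
$$\tau(t,x)=\inf\{n\ge1: Y_n\ge b(t+n)\}.$$

*Proof.* The form of $C$ and the Lipschitz property follow from (4). Stopping when $X$ first becomes positive shows $b>0$. As in [CF22], the function $LW(t,x/L)$ is superharmonic for the walk, by Hoeffding's lemma. It is positive and dominates $g$, so it dominates $V$. It equals $g$ at $x=\alpha L\sqrt t$, which gives the upper bound on $b$.

By the law of the iterated logarithm, $\tau(t,x)$ is a.s. finite. The rewards are bounded, so the general theory [PS06, Chapter I] gives $V=\max(g,\mathcal PV)$ and the optimality of $\tau(t,x)$.

For $x=b(t)$ and $\tau=\tau(t,x)$, the function $b_\tau$ touches $b$ from below at $t$. Differentiating $V_\tau(t,b_\tau(t))=b_\tau(t)/t$ therefore gives, wherever $b'(t)$ exists,
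$$b'(t)\Delta_\tau(t)=\frac{b(t)}{t^2}-E\frac{Y_\tau}{(t+\tau)^2}=E\Big[\frac{Y_\tau}{t+\tau}\Big(\frac1t-\frac1{t+\tau}\Big)\Big].\tag{6}$$
As $Y_\tau>0$, the right side is at least $b(t)/(t^2(t+1))$. ∎

We put $A=\mathcal PV-g$. This function is decreasing in $x$ and has the sign of $b(t)-x$. Moreover $V-g=A^+$ and $V-\mathcal PV=A^-$.

Multiplying $\xi$ by a positive constant multiplies $b$ by that constant. In the next two lemmas we therefore take $\sigma=1$. Their constants depend only on $L$.

**Lemma 2.** *We have $|b(t)-\alpha\sqrt t|\le K$ for all $t>0$.*

*Proof.* By Lemma 1 only large $t$ matter. Let $U_n=Y_n-\alpha\sqrt{t+n}$. Taylor's formula gives $|\mathcal PW_j-W_j|\lesssim t^{-2-j/2}$ for $x\le K\sqrt t$ and $t\ge1$. So if $Y_n\le K\sqrt{t+n}$ for all $n\le T$, then
$$|EW_j(t+T,Y_T)-W_j(t,x)|\lesssim t^{-j/2}\Delta_T(t).\tag{7}$$
Suppose also that $U_0\le K$ and $|U_T|\le K$. Then (5), (7) with $j=1$, and $\Delta_T\le1/t$ give
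$$\Delta_T(t)\lesssim(1+|U_0|)\,t^{-3/2}.\tag{8}$$

For the lower bound let $U_0=-B$ with $1\le B\le\sqrt t$, and let $T$ be the first $n$ with $U_n\ge0$. By (5), (7) and (8),
$$V_T-g\ge W-g-KBt^{-3/2}\ge(cB^2-KB)\,t^{-3/2}.$$
This is positive for a large constant $B$, so $b(t)>\alpha\sqrt t-B$.

For the upper bound consider $\overline W=W+B(1/t-W_1)+B't^{-3/2}$ in the region $x\le2L\sqrt t$. There
$$\mathcal P\overline W-\overline W\le Kt^{-2}-\frac B{t(t+1)}+KBt^{-5/2}\le0$$
if $B$ is a large constant and $t$ is large. Clearly $\overline W\ge g$ for $U\le0$. For $U\ge0$ we have $\overline W-g\ge(cU^2-KBU+B')t^{-3/2}\ge0$ if $B'$ is large. By Lemma 1, the optimally stopped walk from $(t,\alpha\sqrt t)$ stays in the region, so $V\le\overline W$ at that point. Since $V-g$ is non-increasing in $x$,
$$V-g\le B't^{-3/2}\quad\text{whenever }U\ge0 .$$
Now fix an integer $j\ge2B'/\alpha$ and start with $U_0=j(L+1)$. During the first $j$ steps $U_n\ge0$ and, for large $t$, $\mathcal Pg-g\le-\frac\alpha2t^{-3/2}$. With $\tau=\tau(t,x)$ we get
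$$A(t,x)\le\Big(B'P(\tau>j)-\frac\alpha2E[\tau\wedge j]\Big)t^{-3/2}\le0 .$$
Hence $b(t)\le\alpha\sqrt t+j(L+1)$. ∎

We use two classical facts. *Harris' inequality* says that non-increasing functions of independent variables are non-negatively correlated. It applies to the indicator of $\{\tau>j\}$.

The *cycle lemma* (cf. [Tak67]) says that if $y_1,\dots,y_j\le L$ are exchangeable with fixed sum $y>0$, then all partial sums are positive with probability at least $y/(Lj)$. To see this, extend a realisation periodically and call an index good if all later partial sums are strictly larger. From one good index to the next the partial sums rise by at most $L$, so each period contains at least $y/L$ good indices.

**Lemma 3.**

*(a) There is $\varepsilon>0$ with $P(\xi>2\varepsilon)>0$ such that $|A(t,x)|\asymp t^{-3/2}|x-b(t)|$ for $t\ge1$ and $|x-b(t)|\le\varepsilon$.*

*(b) For a.e. $t\ge1$ we have $b'(t)=\dfrac{\alpha}{2\sqrt t}+O(1/t)$.*

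*(c) Let $(\xi,\zeta)$ be a centred pair with $|\zeta|\le L$, and let $b^{(y)}$ be the boundary for the steps $\xi+y\zeta$. Then $y\mapsto b^{(y)}(t)$ is convex. For $t\ge2$, its derivative at $0$, if it exists, equals $E[\xi\zeta]\,b(t)+O(\log t)$.*

*(d) Let two centred laws have atoms $y_i,\tilde y_i$ with probabilities $p_i,\tilde p_i$, where $0<\tilde y_i/y_i\le\kappa$ and $\tilde p_i\le\kappa p_i$. Then their boundaries satisfy $\tilde b\le\kappa^2b$.*

*Proof.* (a) Since $E\xi^\pm\ge1/(2L)$, we can choose $\varepsilon$ with $P(\xi<-\varepsilon)\ge\varepsilon$ and $P(\xi>2\varepsilon)>0$. Comparing second and fourth moments gives $EX_j^-\gtrsim\sqrt j$. The cycle lemma, applied given $X_j$, then yields $P(X_1,\dots,X_j<0)\gtrsim j^{-1/2}$. As $b$ increases, $P(\tau(t,x)>t)\gtrsim t^{-1/2}$ for $x\le b(t)+\varepsilon$. Together with (8) and Lemma 2 this shows
$$\Delta_{\tau(t,x)}(t)\asymp t^{-3/2}\qquad\text{for }|x-b(t)|\le\varepsilon.\tag{9}$$
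For $x<x'$, optimality and (4) give
$$\Delta_{\tau(t,x')}(t)\le\frac{A(t,x)-A(t,x')}{x'-x}\le\Delta_{\tau(t,x)}(t).$$
Since $A(t,b(t))=0$, this proves (a).

(b) Let $x=b(t)$, $\tau=\tau(t,x)$, $\Delta=\Delta_\tau(t)$ and $\Omega=EU_\tau-U_0$. Both $U_0$ and $U_\tau$ are bounded, and $E[t^{-q}-(t+\tau)^{-q}]\lesssim t^{1-q}\Delta$ for $q=\frac32,2$. Insert (5) into the definition of $\Delta$ and into the middle expression of (6). By (7) and (9),
$$\Delta=2\alpha\Omega t^{-3/2}+O(t^{-2}),\qquad b'(t)\Delta=\alpha^2\Omega t^{-2}+O(t^{-5/2}).$$
Eliminating $\Omega$ gives $b'(t)\Delta=\frac{\alpha}{2\sqrt t}\Delta+O(t^{-5/2})$. Now divide by $\Delta$.

(c) Allowing stopping times to depend on the pairs does not change the value, because $V$ is superharmonic. Thus $b^{(y)}(t)$ is a supremum of affine functions of $y$. With the notation of (b) and $Z_n=\zeta_1+\dots+\zeta_n$, its derivative at $0$ is $E[Z_\tau/(t+\tau)]/\Delta$. For $\zeta=\xi$ this is $b(t)$. By linearity it remains to show
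$$\Big|E\frac{Z_\tau}{t+\tau}\Big|\lesssim t^{-3/2}\log t\qquad\text{if }E[\xi\zeta]=0 .$$

For $1\le j\le t$, Lemma 2 gives $X_{\tau\wedge j}^+\lesssim1+(\tau\wedge t)/\sqrt t$. Also $E[\tau\wedge t]\le2t^2\Delta\lesssim\sqrt t$. By Harris' inequality,
$$\sqrt j\,P(\tau>j)\lesssim E[X_j^-;\tau>j]\le EX^-_{\tau\wedge j}=EX^+_{\tau\wedge j}\lesssim1 .$$
So $P(\tau>j)\lesssim(j\wedge t)^{-1/2}$ for all $j\ge1$. For $Z_j^*=\max_{i\le\tau\wedge j}|Z_i|$, Davis' inequality gives
$$EZ_j^*\lesssim E\sqrt{\tau\wedge j}\lesssim\log t+\sqrt{j/t}.$$
The process $Z_jW_1(t+j,Y_j)$ is bounded up to time $\tau$. Since $E\zeta=E[\xi\zeta]=0$, its one-step drift is $O(|Z_j|(t+j)^{-5/2}+(t+j)^{-2})$. By (5), its value at $\tau$ differs from $Z_\tau/(t+\tau)$ by at most $K|Z_\tau|(t+\tau)^{-3/2}\lesssim\sum_{j\ge\tau}Z_j^*(t+j)^{-5/2}$. Hence
$$\Big|E\frac{Z_\tau}{t+\tau}\Big|\lesssim\Delta+\sum_{j\ge0}\frac{EZ_j^*}{(t+j)^{5/2}}\lesssim t^{-3/2}\log t .$$

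(d) Every convex $\psi\ge0$ with $\psi(0)=0$ satisfies $E\psi(\tilde\xi)\le\kappa E\psi(\kappa\xi)\le E\psi(\kappa^2\xi)$. Both laws are centred, so $E\psi(\tilde\xi)\le E\psi(\kappa^2\xi)$ for every convex $\psi$. The value function for the steps $\kappa^2\xi$ is non-negative and convex in $x$. It is therefore a superharmonic majorant of $g$ for the steps $\tilde\xi$, and so dominates their value function. ∎

From now on $\xi$ has finite support. The differences of its atoms generate a free abelian group of rank $r=m-1$. If $\omega=(\omega_1,\dots,\omega_r)$ is a basis of this group, then
$$\xi=\langle\omega,\eta-\bar\eta\rangle,\qquad\bar\eta=E\eta .$$
Here $\eta$ has a law $\pi$ whose support $\Sigma\subset\mathbb Z^r$ is finite, and the differences of $\Sigma$ generate $\mathbb Z^r$. Statements about almost all $\omega$ or $\pi$ refer to Lebesgue measure on $\mathbb R^r$ or on the simplex, with $\Sigma$ fixed. Taking for $\Sigma$ the origin and the unit vectors parametrises the centred laws with $m$ atoms.

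Let $S_n=\eta_1+\dots+\eta_n$. For a *site* $\lambda=(n,k)$ with $n\ge1$ and $k\in\mathbb Z^r$, define
$$X_\lambda=\langle\omega,k-n\bar\eta\rangle,\qquad\phi_\lambda(t,x)=b(t+n)-x-X_\lambda .$$
Thus $\phi_\lambda$ is the signed distance to the boundary when $S_n=k$. Fix $M>r+(\sigma+\sum_i|\omega_i|)/|\omega_1|$, and call $\lambda$ *central* if $|k-n\bar\eta|\le M\sqrt n$. The same $M$ can be used for all nearby laws. We often use the following count, obtained by choosing $k_2,\dots,k_r$ first. For $\varrho,\ell\ge1$ and any centres $k_0,y$,
$$\#\{k\in\mathbb Z^r:|k-k_0|\le\varrho,\ |\langle\omega,k\rangle-y|\le\ell\}\lesssim\ell\,\varrho^{r-1}.\tag{10}$$

**Lemma 4.** *Let $\tau=\tau(t,x)$, and define $\bar\tau\ge\tau$ in the same way with a strict inequality. Uniformly on compact subsets of $\{x\le b(t)\}$,*
$$P(S_n=k,\ \bar\tau\ge n)\lesssim n^{-\theta-m/2}\quad\text{if }|\phi_\lambda(t,x)|\le\varepsilon .$$
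*If in addition $\lambda$ is central and $n$ is large, then $P(S_n=k,\ \tau\ge n)\gtrsim n^{-\theta-m/2}$.*

*Proof.* Take $\sigma=1$. The integrand in (2) changes sign only at $a=2\alpha$. So $(2\alpha)^{2\theta}$ times the integral decreases strictly from $+\infty$ to $-\infty$ on $(0,\frac12)$, and $\theta$ is well defined.

1\. We first show $P(\tau>n)\asymp P(\bar\tau>n)\asymp n^{-\theta}$. The function
$$\Psi(t,x)=\int_0^\infty\big(1-e^{ax-a^2t/2}\big)a^{-1-2\theta}\,da$$
solves $\partial_t\Psi+\frac12\partial_x^2\Psi=0$, decreases in $x$, and vanishes at $x=\alpha\sqrt t$. It satisfies $\Psi\lesssim(t+x^2)^\theta$, and $\Psi\ge ct^\theta$ for $x\le0$. For $x\le K\sqrt t$ and $j\ge1$ we have $|\partial_x^j\Psi|\lesssim t^{\theta-j/2}$. Hence its drift is $O(t^{\theta-3/2})$, which is summable. By Lemma 2, $\Psi$ is bounded at the stopping position and bounded below before. For $T=\tau$ and $T=\bar\tau$ we obtain
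$$\big|E[\Psi(t+n,Y_n);T>n]-\Psi(t,x)\big|\le K_0,\tag{11}$$
with one $K_0$ for all $x\le b(t)$ and all $t$ bounded away from $0$.

By Harris' inequality and (11), for large $n$,
$$P(\bar\tau>n)\lesssim P(\bar\tau>n,\ Y_n\le0)\lesssim n^{-\theta}.$$
Consequently
$$E[|S_n-n\bar\eta|^2;\tau>n]\lesssim E[\tau\wedge n]\lesssim n^{1-\theta}.\tag{12}$$
If $\Psi(t,x)\ge K_0+1$, then (11), (12) and Hölder's inequality give
$$1\lesssim E[(n+X_n^2)^\theta;\tau>n]\lesssim n^{\theta(1-\theta)}P(\tau>n)^{1-\theta},$$
so $P(\tau>n)\gtrsim n^{-\theta}$. From any starting point in a compact set, a fixed number of downward steps leads within $C$ to a point with $\Psi\ge K_0+1$.

2\. For the upper bound let $j=\lfloor n/3\rfloor$. On the event in question, $\bar\tau>j$. Since $b$ increases, all partial sums of the last $j$ steps, read backwards, are at least $-\varepsilon$. This second event has probability $O(n^{-1/2})$, by the classical estimate for constant boundaries. Given the first and last $j$ steps, the sum of the middle ones is prescribed, which has probability $O(n^{-r/2})$ by the local limit theorem. The product of the three bounds is $O(n^{-\theta-m/2})$.

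3\. For the lower bound let $j=\lfloor n/2\rfloor$, and choose a constant $B$ with $b'\le B/\sqrt n$ on $[t+j,t+n]$. By Harris' inequality, part 1 and (12), the event
$$\{\tau>j,\quad Y_j\le-(B+1)\sqrt n,\quad|S_j-j\bar\eta|\le B'\sqrt n\}$$
has probability $\gtrsim n^{-\theta}$ if $B'$ is large. Condition on a path in this event. By the local limit theorem, with probability $\gtrsim n^{-r/2}$ we have $S_n=k$ and the last step is the largest possible one. Condition on this too. Then $0\le Y_{n-1}<b(t+n-1)$ for large $n$.

The variables $\xi_i-B/\sqrt n$, $j<i<n$, are now exchangeable, with a fixed sum of at least $\sqrt n$. By the cycle lemma, with probability $\gtrsim n^{-1/2}$ all their backward partial sums are positive. In that case, for $j\le i<n$,
$$Y_i\le Y_{n-1}-(n-1-i)B/\sqrt n<b(t+i).$$
Thus $\tau\ge n$, and the lower bound follows. ∎

**Remark 1.** Power tails for square-root boundaries go back to Breiman [Bre67]. The one-sided Brownian case is treated in [Uch80], and random walks with exact square-root boundaries in [DSTW25]. Up to a factor, $\Psi$ is the parabolic cylinder martingale used there. We gave a direct proof because $b$ is not an exact square root and we need local bounds. For the fair coin, an estimate like (8) appears in [Vec26].

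In what follows, $f$ is one of three functions of a variable $z\in\mathbb R^d$:

- $V$ on $C$, with $z=(t,x)$ and $d=2$;
- $V(t,\cdot)$ on $(-\infty,b(t))$, with $z=x$ and $d=1$;
- $b$ on $(0,\infty)$, with $z=t$, $x=b(t)$ and $d=1$.

We regard $\phi_\lambda$ as a function of $z$, and work in an open rectangle or interval with compact closure in the domain. By Lemmas 1 and 3(b), the $\phi_\lambda$ are Lipschitz there, uniformly in $\lambda$. In the first two cases $\partial_x\phi_\lambda=-1$, and we put $n_0=0$. In the third case we choose $n_0$ such that $\phi_\lambda'=b'(t+n)-b'(t)\le-c$ for $n>n_0$. Finally, with a small $c>0$, let
$$w_\lambda=\min\big(n^{-\gamma m/2},\ e^{-c|k-n\bar\eta|^2/n}\big),\qquad\text{where }\ \frac{\gamma m}2=\frac32+\theta+\frac m2 .$$

**Lemma 5.** *Near each $z_0$ there is a function $f_0\le f$ with $f_0(z_0)=f(z_0)$ and the following properties. It is real analytic or, if $f=b$, a maximum of finitely many real analytic functions. For small $\rho$, the remainder $R(\rho)=\sup_{|z-z_0|\le\rho}(f-f_0)(z)$ satisfies*
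$$R(\rho)\lesssim\rho\sum_{\lambda:\ n>n_0,\ |\phi_\lambda(z_0)|\le K\rho}w_\lambda.\tag{13}$$
*If $\lambda$ is central, $|\phi_\lambda(z_0)|\le\rho$, and $n$ exceeds a bound independent of $z_0$, then*
$$R(K\rho)\gtrsim n^{-\gamma m/2}\rho.\tag{14}$$

*Proof.* Let $T\ge1$ be a stopping time. The process $V(t+n,Y_n)+\sum_{1\le i<n}A^-(t+i,Y_i)$, $n\ge1$, is a martingale with mean $\mathcal PV(t,x)$, and its first term is bounded. Stopping it at $T$ gives
$$(\mathcal PV-V_T)(t,x)=\sum_\lambda\Big[P(S_n=k,T=n)A^++P(S_n=k,T>n)A^-\Big](t+n,x+X_\lambda).\tag{15}$$
The left side equals $V-V_T$ in $C$, and $\Delta_T\cdot(b-b_T)$ on the boundary.

Consider the rules that stop at the first visited site with $\phi_\lambda(z_0)\le0$, except that they ignore some chosen set of sites with $n\le n_0$ and $\phi_\lambda(z_0)=0$. There are finitely many such rules, and only one if $n_0=0$. They lie between the times $\tau$ and $\bar\tau$ belonging to $z_0$. Let $f_0$ be the maximum of $V_T$, respectively $b_T$, over these rules.

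For $z$ close to $z_0$, one of them decides correctly for $z$ at all reachable sites with $n\le n_0$. For this rule the terms of (15) with $n\le n_0$ vanish. Any other term vanishes unless $\phi_\lambda(z)\phi_\lambda(z_0)\le0$, and then both factors are at most $K|z-z_0|$ in modulus. Lemma 3(a), Lemma 4 and Hoeffding's inequality now give (13).

For (14), choose $z$ within $K\rho$ of $z_0$ such that $\phi_\lambda(z)=\rho$ if $\phi_\lambda(z_0)\le0$, and $\phi_\lambda(z)=-\rho$ otherwise. All our rules decide wrongly for $z$ at $\lambda$. By Lemmas 3(a) and 4, this single term of (15) is $\gtrsim n^{-\theta-m/2}n^{-3/2}\rho$. All other terms are non-negative. ∎

It remains to show that the kinks are well spread. Call $(t,x)$ *approximable* if
$$|\phi_\lambda(t,x)|\le n^{-m/2}(\log n)^m\quad\text{for infinitely many central sites }\lambda .$$

**Lemma 6.**

*(a) If $m=2$, almost every $(t,x)$ is approximable. If $m\ge3$, this holds for every $\pi$ and almost every $\omega$.*

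*(b) For almost every $(\pi,\omega)$, the point $(t,b(t))$ is approximable for almost every $t$.*

*Proof.* In (a) the variables are $(t,x)$, and we write $z=x$. In (b) they are $(t,\pi)$, with $x=b(t)$, and we write $z=t$. If $r\ge2$, then $\omega$ is an additional variable in both cases.

It suffices to work in a small compact box of these variables on which $\omega_1\ne0$. In (b) we may also assume that the atoms of $\xi$ are distinct and non-zero on the box, since this excludes a closed null set. The constants of Lemmas 2 and 3 are uniform on the box. For large $N$ put
$$\delta=N^{-m/2}(\log N)^r,\qquad F_N=\frac{\#\{\lambda\text{ central}:\ N\le n<2N,\ |\phi_\lambda|<\delta\}}{\delta N^{m/2}} .$$
Note that $\partial_z\phi_\lambda\asymp-1$ for these sites. We bound the local means of $F_N$ from below and its $L^2$ norm from above.

**1. Local means.** Fix all variables except $z$, with $\omega$ rationally independent. We claim that for every interval $J$,
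$$\liminf_{N\to\infty}\int_JF_N\,dz\ge c|J|.\tag{16}$$
As $z$ runs through $J$, the point $x$ runs through an interval of length $\gtrsim|J|$. Let $J'$ be its middle third. Meanwhile $b(t+n)$ changes by $o(1)$. So, with $t$ frozen at one of its values, each central site with $b(t+n)-X_\lambda\in J'$ contributes $\gtrsim N^{-m/2}$ to the integral. We need $\gtrsim|J'|N^{m/2}$ such sites.

If $r\ge2$, fix $n$ and let $k_2,\dots,k_r$ range within $\sqrt n$ of their means. The multiples of $\omega_2$ are equidistributed modulo $\omega_1$. This yields $\gtrsim|J'|N^{(r-1)/2}$ suitable $k$, and they are central by the choice of $M$.

If $r=1$, it suffices that $b(t+n)+n\omega\bar\eta$, $N\le n<2N$, becomes equidistributed modulo $\omega$. With $\alpha\sigma\sqrt{t+n}$ in place of $b(t+n)$, van der Corput's second derivative test bounds each Weyl sum over any subinterval by $O(N^{3/4})$. By Lemma 3(b), the difference of the two functions has total variation $O(1)$ on this range. Partial summation gives the same bound for $b$, and (16) follows.

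**2. Second moment.** We show $\|F_N\|_2\lesssim1$. For two sites $\lambda=(n,k)$ and $\lambda'=(n+u,k+l)$ with $N\le n\le n+u<2N$, consider the set on which both are central and $|\phi_\lambda|,|\phi_{\lambda'}|<\delta$. We must show that the measures of these sets add up to $O(\delta^2N^m)$.

Each section of such a set in the $z$ direction has length $O(\delta)$. With $v=l-u\bar\eta$, on the set we have $|v|\lesssim\sqrt N$ and $|D|<2\delta$, where
$$D=\phi_{\lambda'}-\phi_\lambda=b(t+n+u)-b(t+n)-\langle\omega,v\rangle .$$
Let $B$ be a large constant. We distinguish four cases.

*Case 1: $u\le B\sqrt N$ and $|v|\le B\log N$.* Fix the law. For each $u$ there are $O((\log N)^r)$ values of $l$. For $u=0$ there are $N$ values of $n$. For $u\ge1$, Lemma 3(b) and $|D|<2\delta$ imply
$$\Big|\frac{\alpha\sigma}{2\sqrt n}-\frac{\langle\omega,v\rangle}u\Big|\lesssim\frac1N+\frac\delta u .$$
This leaves $O(\sqrt N+\delta N^{3/2}/u)$ values of $n$, and the sum over $u$ is $O(N)$. By (10), each $n$ admits $O(N^{(r-1)/2})$ values of $k$. The total is $O(\delta N^{m/2}(\log N)^r)=O(\delta^2N^m)$.

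*Case 2: $u\le B\sqrt N$ and $|v|>B\log N$.* Here $b(t+n+u)-b(t+n)=O(B)$, so this case is empty if $r=1$. Otherwise choose $i$ with $|v_i|$ maximal, and fix all variables except $z$ and $\omega_i$. By Lemma 3(b) and (c),
$$\partial_{\omega_i}D=-v_i+O(B+\log N),\qquad|\partial_zD|\lesssim N^{-1},\qquad|\partial_{\omega_i}\phi_\lambda|\lesssim\sqrt N .$$
For large $B$, two points of the set therefore satisfy
$$|v|\,|\omega_i-\omega_i'|\lesssim\delta+N^{-1}|z-z'|,\qquad|z-z'|\lesssim\delta+\sqrt N\,|\omega_i-\omega_i'| .$$
Hence $|\omega_i-\omega_i'|\lesssim\delta/|v|$, and for fixed $\pi$ the set has measure $O(\delta^2/|v|)$. There are $O(N^{1+r/2})$ central sites $\lambda$ and $O(\sqrt N)$ values of $u$, and $\sum_l1/|v|\lesssim N^{(r-1)/2}$. The total is $O(\delta^2N^m)$.

*Case 3: $u>B\sqrt N$, in (a).* Fix the law, $u$ and $l$. Then $D$ is a function of $t+n$, and by Lemma 3(b) its derivative is at most $-cuN^{-3/2}$ if $B$ is large. So the measures of the sets $\{t:|D|<2\delta\}$, summed over $n$, are $O(\delta N^{3/2}/u)$. Since $|\langle\omega,v\rangle|\lesssim u/\sqrt N$, (10) leaves $O(uN^{r/2-1})$ values of $l$. For each $n$ it leaves $O(N^{(r-1)/2})$ values of $k$. The total is at most a constant times
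$$\sum_{u<N}\delta\cdot\frac{\delta N^{3/2}}u\cdot uN^{r/2-1}\cdot N^{(r-1)/2}\le\delta^2N^m .$$

*Case 4: $u>B\sqrt N$, in (b).* Fix $\omega$, and let $\pi$ move along a line by shifting mass $p$ between two fixed atoms. Then $\langle\omega,\bar\eta\rangle$ has a constant derivative $\mu$ in $p$, with $|\mu|\ge c$. Lemma 3(d) gives $|\partial_pb(s)|\lesssim\sqrt s$. Therefore
$$\partial_pD=u\mu+O(\sqrt N),\qquad|\partial_tD|\lesssim uN^{-3/2},\qquad|\partial_p\phi_\lambda|\lesssim N .$$
Fix $n,u,l$. For large $B$, two points with $|D|<2\delta$ satisfy
$$|p-p'|\lesssim\delta/u+N^{-3/2}|t-t'|\lesssim1/N .$$
On such a range of $p$, both $n\bar\eta$ and $\phi_\lambda$ change by $O(1)$. By (10), only $O(N^{(r-1)/2})$ values of $k$ occur. For each of them we also have $|t-t'|\lesssim\delta+N|p-p'|$, and so $|p-p'|\lesssim\delta/u$. The set thus has area $O(\delta^2/u)$.

Finally, $l$ lies within $O(\sqrt N)$ of the segment traced by $u\bar\eta$, which leaves $O(uN^{(r-1)/2})$ values. Summing over $n$ and $u$ gives $O(\delta^2N^m)$ once more.

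**3. Conclusion.** Suppose that $F_N=0$ for all $N\ge N_0$ on a set $G$ of positive measure. By part 2, a subsequence of $F_N$ converges weakly in $L^2$ to some $F$, and $\int_GF=0$. By (16) and Fatou's lemma, the mean of $F$ over every sub-box is at least $c$. So $F\ge c$ a.e., a contradiction. Almost every point therefore has $F_N>0$ for infinitely many $N$, and Fubini's theorem completes the proof. ∎

We can now state the main result. Here $\dim$ denotes Hausdorff dimension, and $\gamma,H$ are given by (3).

**Theorem 1.** *Let $\xi$ be centred, with finite support and rank $m\ge2$. Let $f$ be $V$ on $C$ (so $d=2$), or $V(t,\cdot)$ on $(-\infty,b(t))$, or $b$ on $(0,\infty)$ (so $d=1$). Then*
$$h_f\ge H\ \text{ a.e.},\qquad\dim\{h_f\le h\}\le d-1+\frac{h-1}\gamma\quad\text{for }1\le h\le H.\tag{17}$$
*Assume in addition one of the following:*

- *$m=2$, and $f$ is $V$, or $V(t,\cdot)$ with $t$ outside a null set;*
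- *$m\ge3$, $\pi$ is arbitrary, $\omega$ lies outside a null set depending on $\pi$, and $f$ is as in the first case;*
- *$(\pi,\omega)$ lies outside a null set, and $f=b$.*

*Then $h_f=H$ almost everywhere, and for every non-empty open subset $G$ of the domain,*
$$\dim\{z\in G:h_f(z)=h\}=d-1+\frac{h-1}\gamma\quad\text{for all }1\le h\le H.\tag{18}$$

*Proof.* All statements are local. The proof has four parts:

1. the bounds (17);
2. the case $h=1$;
3. the other exponents for $d=1$;
4. the passage to $d=2$.

**1.** For $0<\beta<\gamma$ let $E_\beta$ be the Borel set of $z$ with
$$\sum_{\lambda:\ n>n_0,\ |\phi_\lambda(z)|\le1}w_\lambda\,|\phi_\lambda(z)|^{-\beta}=\infty .$$
If $z_0\notin E_\beta$, then (13) gives $R(\rho)\lesssim\rho^{1+\beta}$. We claim that $\dim E_\beta\le d-1+\beta/\gamma$.

Otherwise Frostman's lemma gives $s>\beta/\gamma$ and a non-zero finite measure $\nu$ on $E_\beta$ that assigns mass at most $\rho^{d-1+s}$ to balls of radius $\rho$. The set $\{|\phi_\lambda|\le\rho\}$ is covered by $O(\rho^{1-d})$ such balls, so it has mass $O(\rho^s)$. Choose $q\in(1/\gamma,1)$ with $q\beta<s$. By subadditivity, the $q$-th power of the series has $\nu$-integral $\lesssim\sum w_\lambda^q$. This sum runs over the sites with $|\phi_\lambda|\le1$ somewhere in our bounded domain.

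The sites with $|k-n\bar\eta|>\sqrt n\log n$ contribute a finite amount, by the Gaussian bound in $w_\lambda$. By (10), the others contribute at most a constant times
$$\sum_nn^{m/2-1}(1+\log n)^{r-1}\,n^{-q\gamma m/2}<\infty .$$
So the series converges $\nu$-a.e., a contradiction.

For $V$ and $V(t,\cdot)$ the function $f_0$ is analytic, so $h_f\ge1+\beta$ outside $E_\beta$. For $b$, the function $f_0$ agrees with an analytic function on each side of $z_0$. Outside $E_\beta$, therefore, $b$ has one-sided expansions $Q_\pm$ of degree less than $1+\beta$, with error $O(\rho^{1+\beta})$.

These two expansions differ at only countably many points. To see this, fix $j$ and consider the points where both errors are at most $j\rho^{1+\beta}$ for $\rho\le1/j$, and where some coefficient of $Q_+-Q_-$ exceeds $1/j$ in modulus. Let $z_0$ and $z_0-\ell$ be two of them, with $0<\ell\le1/(2j)$. The right expansion at $z_0-\ell$ agrees up to $O(\ell^{1+\beta})$ with $Q_-$ on $[z_0-\ell,z_0]$ and with $Q_+$ on $[z_0,z_0+\ell]$. So the $i$-th coefficient of $Q_+-Q_-$ at $z_0$ is $O(\ell^{1+\beta-i})$. This bounds $\ell$ from below, and the points are countable.

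In all cases, then, $h_f\ge1+\beta$ outside $E_\beta$ and a countable set. This proves (17).

**2.** Part 1 of the proof of Lemma 6 applies to every law. It shows that every open set contains zeros of $\phi_\lambda$ for central $\lambda$ with arbitrarily large $n$. At such a zero, (14) gives $R(\rho)\gtrsim\rho$ for all small $\rho$. But $f_0$ has an analytic minorant that touches $f$ at $z_0$, so differentiability of $f$ would force $R(\rho)=o(\rho)$. As $f$ is locally Lipschitz, $h_f(z_0)=1$. For $d=2$ these zeros form curves. This proves (18) for $h=1$.

**3.** Let $d=1$. By Lemma 6 and the additional assumption, almost every $z$ is approximable. We use the following observation. Suppose that $R(\rho)=O(\rho^{h'})$ for all $h'<h$, and that $h_f(z_0)>h$. On each side of $z_0$, the difference $f-f_0$ is then a polynomial up to an error $O(\rho^{h''})$ with $h''>h$. This polynomial has no terms of degree less than $h$. Hence
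$$R(\rho)=O\big(\rho^{\min(h'',\lceil h\rceil)}\big).\tag{19}$$

Almost every $z_0$ is approximable and lies in no $E_\beta$ with $\beta<\gamma$. At such a point, (14) gives $R(K\rho)\gtrsim\rho^H|\log\rho|^{-m\gamma}$ along a sequence $\rho\to0$. Since $3<3+2\theta<4$, the number $H$ is not an integer. So (19) excludes $h_f(z_0)>H$, and $h_f=H$ a.e.

Now let $0<s<1$ and $h=1+\gamma s$. We apply the mass transference principle [BV06] in the following local form. Let $\varphi$ be a gauge function such that $\varphi(\rho)/\rho$ increases to infinity as $\rho\downarrow0$, and let $\rho_i\to0$. Suppose that almost every point of an interval lies in infinitely many of the balls $B(z_i,\varphi(\rho_i))$. Then the points of that interval lying in infinitely many $B(z_i,\rho_i)$ have infinite Hausdorff measure $\mathcal H^\varphi$.

As centres we take the zeros of $\phi_\lambda$ for central $\lambda$, and as radii $c\rho_n$, where
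$$\rho_n=\frac{n^{-m/(2s)}}{\log n},\qquad\varphi(\rho)=\rho^s|\log\rho|^{m+1}.$$
Since $\varphi(c\rho_n)\asymp n^{-m/2}(\log n)^{m+1-s}$, approximability gives the hypothesis. So in every interval, the points with $|\phi_\lambda|\le\rho_n$ for infinitely many central $\lambda$ have infinite $\mathcal H^\varphi$ measure.

Remove the sets $E_\beta$ for rational $\beta<\gamma s$, and the corresponding countable sets from part 1. Each has dimension less than $s$ and is therefore $\mathcal H^\varphi$-null. The remaining set $G_s$ has dimension at least $s$ in every interval, and $h_f\ge h$ on it. At each of its points, (14) gives
$$R(K\rho_n)\gtrsim n^{-\gamma m/2}\rho_n=\rho_n^h(\log n)^{\gamma s}$$
for infinitely many $n$. By (19), this excludes $h_f>h$. So $h_f=h$ on $G_s$, and with (17) we obtain (18).

**4.** The sets $E_\beta$ for $V(t,\cdot)$ are the sections of the sets $E_\beta$ for $V$. Also $h_V(t,x)\le h_{V(t,\cdot)}(x)$. Hence $h_V=H$ a.e., and $h_V(t,x)=1+\gamma s$ whenever $x$ belongs to the set $G_s$ of $V(t,\cdot)$.

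In every rectangle in $C$, almost all sections of $\{h_V=1+\gamma s\}$ therefore have dimension at least $s$. By Marstrand's slicing theorem [Fal85, Theorem 5.8], a planar set with this property has dimension at least $1+s$. Together with (17), this proves (18). ∎

**Remark 2.** Part 2 holds for every finitely supported law. It shows in passing that $b$ is non-differentiable on a dense set, as predicted in [CF20].

**Remark 3.** For $f=V$, the quantity $R(\rho)$ is the largest loss from using the rule that is optimal at $z_0$ when the true starting point is within distance $\rho$. For Brownian motion this loss is of order $\rho^2$. For finitely supported steps, at almost every point of $C$ it is $O(\rho^h)$ for every $h<H$, and $H>2$.

## 3 Examples

**Example 1 (the Chow–Robbins game).** For the fair coin, $m=2$, $\gamma=\frac52+\theta$ and $H=\frac72+\theta$. A numerical solution of (2) gives $H\approx3.731$. By Theorem 1, $h_V=H$ almost everywhere in $C$. In every open part of $C$, the points with exponent $h\in[1,H]$ have dimension
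$$1+\frac{2(h-1)}{5+2\theta}.$$
For every $t$ and almost every $x<b(t)$, the graph of $V(t,\cdot)$ stays within $O(|y-x|^{7/2})$ of its tangent at $x$, although its kinks are dense.

By (17), the boundary $b$ has a third order Taylor expansion almost everywhere. Theorem 1 does not give (18) for this particular boundary, because the fair coin might belong to the exceptional null set. We can show
$$\frac{h-1}{2\gamma}\le\dim\{t:h_b(t)\le h\}\le\frac{h-1}\gamma,\qquad1<h<2.$$
The upper bound is (17). For the lower bound, note that $b(t+n)$ tends to infinity along even $n$ with increments $O(n^{-1/2})$, while $X_\lambda$ runs through $2\mathbb Z$. So every $t$ satisfies $|\phi_\lambda|\lesssim n^{-1/2}$ for infinitely many central sites.

Apply mass transference with $\varphi(\rho)=\rho^s$ and $s=(h-1)/(2\gamma)$. This gives a set of dimension at least $s$ on which $|\phi_\lambda|\lesssim n^{-1/(2s)}$ infinitely often. There (14) yields $R(K\rho)\gtrsim\rho^h$ along a sequence $\rho\to0$. If $h_b(t)>h$, then the non-negative function $b-b_\tau$, which vanishes at $t$, would be $o(\rho^h)$ at distance $\rho$, because $h<2$. This is a contradiction.

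**Example 2 (biased coins).** Every coin has $m=2$ after centring. The conclusions about $V$ in Example 1 therefore hold for every bias, with the same exponents. For almost every bias we also have $h_b=\frac72+\theta$ almost everywhere, and $\dim\{h_b=h\}=2(h-1)/(5+2\theta)$ for $1\le h\le\frac72+\theta$.

**Example 3 (more atoms).** Christensen and Fischer [CF20] study a walk with steps $-1.5$, $0.2$ and $1$ numerically. These lie in a lattice, so $V$ again has typical exponent $\frac72+\theta$. After almost every small perturbation of the three atoms, followed by centring, the rank is $3$ and the exponent drops to $3+2\theta/3$.

For almost every law with $m$ atoms, $V$ and $b$ behave as follows at almost every point. The last row uses only $0<\theta<\frac12$.

| number of atoms $m$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| exponent $H$, rounded | 3.73 | 3.15 | 2.87 | 2.69 | $\to2$ |
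| highest order of Taylor expansion | 3 | 3 | 2 | 2 | 2 |

## 4 Conclusion

For finitely supported lattice steps, and for almost all finitely supported steps of higher rank, the kinks of $V$ are one end of a whole interval $[1,H]$ of Hölder exponents. We found the dimension of each of these level sets, and showed that $H$ is the exponent at almost every point. The step distribution enters only through its rank. For almost all step distributions the same holds for the boundary.

Two questions remain open. We have not determined whether the null set $\{h_f>H\}$ is empty. We have also not proved (18) for the boundary of the fair coin game. By the proof of Theorem 1, it would suffice to show that almost every point of that boundary is approximable. This is a question about the fine distribution of $b(t+n)$ modulo $2$, which resembles the problem for $\sqrt n$ modulo $1$ studied in [EM04].
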